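# A Two-Sided Edge of Stability for Typical Noise-Free Adam Trajectories: High Momentum, Positive Definite Quadratics, Finite Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noise-free, uncorrected Adam on a positive definite quadratic of any fixed dimension. Write $a=1-\beta_1$ and $b=1-\beta_2$. We assume that $a$ is small, that $b\le a^{5/2}$, that the stabilizer is small, and that the normalized initial state lies in a bounded subcritical set. For some $\kappa>0$ and every $1\le T\le a^{-\kappa}$, we prove the following outside a fraction $e^{-Ta/b}$ of these states. After $O(1/b)$ steps, and at every step until time $T/b$, the normalized sharpness lies between $2-a^\kappa$ and $2+O((Ta)^{2/3})$, where $2$ is the frozen stability threshold. The exponent $2/3$ is optimal. On the same horizon the preconditioner approaches the solution of a convex program, which for zero stabilizer is the dual of the max-cut semidefinite relaxation. The Hessian need not be diagonal, and any number of eigenvalues may reach the edge.

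## 1 Introduction

When a network is trained by full-batch Adam [Kingma and Ba, 2015], the top eigenvalue of the preconditioned Hessian typically climbs to a threshold and stays close to it [Cohen et al., 2022]. This is the adaptive *edge of stability* (EoS). We normalize this eigenvalue to $w_t$, so that the threshold is $2$.

Fong and Yang [2026a] showed on $f(x)=x^2/2$ that Adam's second moment pushes $w_t$ toward the threshold from both sides, and they asked for an extension to higher dimensions. Their theorems say that excursions end, but do not bound how far they go. They also found an obstacle to such a bound: specially misaligned trajectories remain above the edge forever. Thus the observed statement, that the sharpness *stays* near $2$, was left open even in one dimension.

We prove this statement for

$$f(x)=\tfrac12x^\top Hx,\qquad H\succ0,\quad x\in\mathbb R^d,$$

when $\beta_1$ is close to one, $1-\beta_2\le(1-\beta_1)^{5/2}$, and the stabilizer is small. It holds over many memory lengths $1/(1-\beta_2)$, for all but an exponentially small fraction of a bounded set of subcritical initial states (Theorem 3.1). No noise is added to the iteration.

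The two sides need different arguments.

- **Above the edge.** A large excursion must pass through an exponentially thin set of states, the higher-dimensional counterpart of misalignment. Each Adam step multiplies volume by exactly $(\beta_1\beta_2)^d$. At high momentum this contraction is too slow to bring many initial states into that set.
- **Below the edge.** A loss spike could inflate the second moment and throw $w_t$ far below $2$. Friction alone just fails to exclude this. We show that an oscillation also loses amplitude as its eigenvalue moves away from the edge, however the modes resonate with one another.

The result is asymptotic. The default pair $(0.9,0.999)$ satisfies the inequality between $\beta_1$ and $\beta_2$, but our constants are not explicit, so we do not certify that pair.

## 2 Mathematical formulation and the case $d=1$

### 2.1 The stability threshold

With $g_t=Hx_t$, uncorrected Adam is

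$$m_{t+1}=\beta_1m_t+ag_t,\qquad v_{t+1}=\beta_2v_t+b\,g_t\odot g_t,\qquad x_{t+1}=x_t-\eta P_{t+1}^{-1}m_{t+1},\tag{1}$$

where $a=1-\beta_1$, $b=1-\beta_2$ and $P_t=\operatorname{diag}(\sqrt{v_t})+\varepsilon I$. Put

$$c=\frac{1-\beta_1}{1+\beta_1},\qquad w_t=c\eta\,\lambda_{\max}(P_t^{-1}H).$$

The iteration with $v$ frozen is Schur stable exactly when $w_t<2$ [Fong and Yang, 2026a, Lemma B.2].

Dividing $x,m,\sqrt v,\varepsilon,\eta$ by $c\eta$ preserves (1) and $w_t$. **We use these units throughout, so $c\eta=1$.** We assume

$$0<b\le a^{5/2},\qquad 0\le\varepsilon\le\tfrac14\min_iH_{ii}.\tag{2}$$

In the original units, the second condition reads $4\varepsilon\le c\eta\min_iH_{ii}$. For $\rho\ge\max\{1,\|H\|^2\}$, the initial states are

$$\mathcal B_\rho=\{(x_0,m_0,v_0):\ |x_0|\le\rho,\ |m_0|\le c\rho,\ v_0\in(0,\rho]^d,\ w_0\le2\}.$$

Finally, define

$$P_\star=\arg\min\Big\{\sum_i\psi(P_{ii}):\ P\text{ diagonal},\ 2P\succeq H\Big\},\qquad \psi(r)=r-2\varepsilon\log r-\frac{\varepsilon^2}{r}.\tag{3}$$

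This program is convex, and its minimizer is unique (Appendix C.4). For $\varepsilon=0$, semidefinite duality gives

$$2\operatorname{tr}P_\star=\mathrm{SDP}(H):=\max\{\operatorname{tr}(HX):X\succeq0,\ X_{ii}=1\},$$

the relaxation of Goemans and Williamson [1995].

### 2.2 Illustrative example: the case $d=1$

The following heuristic explains the scales and is not used in the proofs.

Reaching the edge takes about $1/b$ steps, during which the oscillation shrinks by $e^{-\Theta(a/b)}$. Rising a further distance $A$ takes about $A/b$ steps, at a growth rate of order $\sqrt A$. The oscillation therefore reappears when $A^{3/2}\asymp a$, unless the state is unusually close to the stable direction.

The resulting spike changes $v_t$ by about $A^{3/2}\asymp a$ per step. Friction needs about $1/a$ steps to remove it. This count allows a change of order one in $v_t$, so a lower bound on $w_t$ requires a second source of decay.

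## 3 Analysis of Adam in general dimension

**Theorem 3.1 (Two-sided edge of stability).** *For every $H\succ0$ and $\rho$ as above, there are $a_0,\kappa,C>0$ with the following property. Assume (2), $a\le a_0$ and $1\le T\le a^{-\kappa}$. Outside a subset of $\mathcal B_\rho$ of relative Lebesgue measure at most $e^{-Ta/b}$, the trajectory of (1) satisfies*

$$
\begin{aligned}
w_t&\le2+C(Ta)^{2/3} &&\text{for }0\le t\le T/b,\\
w_t&\ge2-a^\kappa &&\text{for }C/b\le t\le T/b,\\
\|P_t-P_\star\|&\le Ce^{-bt/C}+a^\kappa &&\text{for }0\le t\le T/b.
\end{aligned}
$$

Some exceptional set is necessary, as the states with $x_0=m_0=0$ show. The theorem applies with high probability to any initial law whose density is at most $e^{a/(2b)}$ times the uniform one. Such a law can be concentrated on an exponentially small ball.

**Corollary 3.2 (Gradient reversal and the loss level).** *Along these trajectories, let $I$ consist of $\lceil1/b\rceil$ consecutive times in $[Cb^{-1}\log(1/a),\,T/b-1]$. Then*

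$$\sum_{t\in I}\Big(|g_t+g_{t+1}|^2+|HP_t^{-1}g_t-2g_t|^2\Big)\le a^\kappa\sum_{t\in I}|g_t|^2.$$

*If $\varepsilon=0$, the mean of $f(x_t)$ over $I$ is within $a^\kappa$ of $\mathrm{SDP}(H)/8$.*

Thus, in mean square, the gradient reverses at each step and is an approximate eigenvector with eigenvalue $2$. The rest of this section states the intermediate results. Their proofs are in Appendices B–E. Constants depend only on $H$ and $\rho$, and $a$ is always sufficiently small.

**Normalized dynamics.** Following Fong and Yang [2026a], let $h_t=m_t/c+g_t$. Set

$$y_t=(-1)^t\sqrt b\,H^{1/2}x_t,\qquad p_t=(-1)^t\sqrt b\,H^{-1/2}h_t,\qquad U_t=2H^{-1/2}P_tH^{-1/2}-I.$$

Write $z_t=(y_t,p_t)$ and $u_t=\lambda_{\min}(U_t)=2/w_t-1$. From (1),

$$h_{t+1}-\beta_1h_t=g_t+g_{t+1},\qquad h_{t+1}+\beta_1h_t=(2P_{t+1}-H)(x_t-x_{t+1}).$$

Adam is therefore exactly the system

$$
\begin{aligned}
y_{t+1}-y_t&=p_{t+1}+\beta_1p_t,\\
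p_{t+1}-\beta_1p_t&=-U_{t+1}(y_t+y_{t+1}),\\
v_{t+1}&=\beta_2v_t+(H^{1/2}y_t)^{\odot2}.
\end{aligned}\tag{4}
$$

The first two lines damp $p$ and then take an implicit midpoint step for $\dot y=2p$, $\dot p=-2Uy$.

Appendix C.2 produces a constant $\gamma\in(0,1]$. Put $\delta=a^{\gamma/1000}$, fix $K\in[1,1/\delta]$, and let

$$M=Ka,\qquad A=M^{2/3},\qquad n=\lfloor A/b\rfloor.$$

A time $t$ is *admissible* if $u_t\ge-A$ and $v_t\in[0,\rho']^d$, where the constant $\rho'\ge\rho$ is defined in Appendix C.4. Let $\tau$ be the first time that is not admissible. No constant below depends on $K$.

### 3.1 Subcritical analysis

The results of this subsection hold for every initial state in $\mathcal B_\rho$. The main one says that, before $\tau$, a spike has little total effect on the second moment.

**Proposition 3.3 (Spikes are small).** *For $t<\tau$,*

$$|z_t|^2\le CM,\qquad |p_t|^2+|U_ty_t|^2\le Ca\delta^9.$$

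*The sum of $|z_t|^2$ over at most $n$ consecutive times before $\tau$ is at most $C\delta^3$.*

Away from the edge, no new spike can form. This gives the lower bound.

**Corollary 3.4.** *One has $w_t\ge2-4\delta$ for $C/b\le t<\tau$.*

The oscillation is also concentrated near the kernel of $U_t$, which determines where the preconditioner goes.

**Proposition 3.5 (Limit of the preconditioner).** *Over at most $2/b$ consecutive times before $\tau$,*

$$\sum|z_t|^2\le C,\qquad \sum\big(|p_t|^2+|U_ty_t|^2\big)\le C\delta^2.$$

*Moreover, $\|P_t-P_\star\|^2\le C(e^{-bt/C}+\delta)$ for $t<\tau$. If $\tau<\infty$, then $u_\tau<-A$.*

### 3.2 Supercritical analysis

It remains to show that few trajectories reach $u_t<-A$.

**Lemma 3.6 (Volume).** *On $\{v>0\}$, the Adam map is injective and multiplies Lebesgue measure by $(\beta_1\beta_2)^d$.*

**Proposition 3.7 (Large excursions are rare).** *For $T\ge1$, the initial states with $\tau\le T/b$ have relative measure in $\mathcal B_\rho$ at most*

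$$CTb^{-d-1}\exp\big((3dT-K/C)\,a/b\big).$$

Theorem 3.1 follows by taking $K$ to be a large multiple of $T$. The next result shows that its exponent $2/3$ cannot be increased.

**Proposition 3.8 (The overshoot is unavoidable).** *Every trajectory starting in $\mathcal B_\rho$ with $w_0\le2-1/\rho$ has $w_t\ge2+a^{2/3}/C$ for some $t\le C/b$.*

This bound does not depend on $b$. Sending $\beta_2$ to one at fixed $\beta_1$ therefore does not remove the overshoot.

## 4 Conclusion

On positive definite quadratics, high momentum and long memory hold most subcritically initialized Adam trajectories at the edge over a long finite horizon. The algorithm's own oscillation also selects the preconditioner (3).

We do not treat infinite horizons, bias correction, or non-quadratic losses. The initial position is within $O(c\eta)$ of the minimizer in the original units. The upper bound is a statement about measure, so it does not decide what happens on a prescribed null set such as $\{m_0=0\}$.

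## A Related Work

**Edge of stability.** Cohen et al. [2021, 2022] documented the phenomenon for gradient descent and adaptive methods. Damian et al. [2023] explained it for gradient descent through third derivatives. Cohen et al. [2025] derived time-averaged flows by informal arguments and predicted the minimum-trace preconditioner for RMSProp. The identity of the limit (3) at $\varepsilon=0$ is their prediction. Regis and Chewi [2026] give a continuous-time model for Adam.

**Exact dynamics.** The closest work is Fong and Yang [2026a], from which we take the coordinate $h_t$. Our functions $\Lambda_t$ and $\Psi_t$ below are matrix variants of their Lyapunov function. The expanded version [Fong and Yang, 2026b] covers rank-one quadratics, curvature along the gradient on diagonal quadratics, and general objectives without momentum. Its conclusions concern passage times and upper and lower limits. It also reports the gradient reversal that Corollary 3.2 establishes in our setting. Bock and Weiß [2019] study cycles, Bai et al. [2025] study spikes, and Dereich et al. [2025] prove a priori bounds. Loh et al. [2026] prove trapping and two-cycle results for RMSProp on general positive definite quadratics. None of these works proves that Adam's sharpness stays in a shrinking band.

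**Tools.** The overshoot is an instance of delayed loss of stability [Neishtadt, 1987]. Pulling back a stable set is the standard route to saddle avoidance [Lee et al., 2019], and we use a quantitative form of it. Quadratic cone fields and the quadratic invariants of the midpoint rule are classical. Resonances are handled by the Turán–Nazarov inequality [Nazarov, 1994].

## B One-step estimates

Until $\gamma$ is fixed, we use only $K\le a^{-1/1000}$. This gives $A\le a^{1/2}$, $AM\le a^{3/2}$ and $n\ge\lfloor a^{-11/6}\rfloor$. We write $|q|_G^2=q^\top Gq$.

**The change in $U_t$.** At an admissible time, $2P_t\succeq(1-A)H$, so $\sqrt{v_{t,i}}\ge H_{ii}/8$. Let $e_i$ and $e_i^*$ be the columns of $H^{-1/2}$ and $H^{1/2}$. We have

$$\sqrt{v_{t+1,i}}-\sqrt{v_{t,i}}=\frac{\langle e_i^*,y_t\rangle^2-bv_{t,i}}{\sqrt{v_{t+1,i}}+\sqrt{v_{t,i}}}.$$

If also $|y_t|\le1$, it follows that

$$U_{t+1}-U_t=\Gamma_t-\Delta_t,\qquad \Gamma_t=\sum_i\omega_{t,i}e_ie_i^\top,\qquad \omega_{t,i}\asymp\langle e_i^*,y_t\rangle^2,\qquad \Delta_t\asymp bI.\tag{5}$$

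Since $y=\sum_i\langle e_i^*,y\rangle e_i$, Cauchy–Schwarz gives

$$C^{-1}y_ty_t^\top\preceq\Gamma_t\preceq C|y_t|^2I.\tag{6}$$

**Midpoint identities.** Put $U=U_{t+1}$, $\bar y=(y_t+y_{t+1})/2$ and $\bar p=(\beta_1p_t+p_{t+1})/2$. By (4),

$$y_t=\bar y-\bar p,\qquad y_{t+1}=\bar y+\bar p,\qquad \beta_1p_t=\bar p+U\bar y,\qquad p_{t+1}=\bar p-U\bar y.$$

Hence

$$|Uy_t|+|Uy_{t+1}|\le C(|p_t|+|p_{t+1}|),\qquad |p_t|+|p_{t+1}|\le C(|y_t|+|y_{t+1}|).\tag{7}$$

For every symmetric $G$ commuting with $U$, substitution gives

$$y_{t+1}^\top GUy_{t+1}+p_{t+1}^\top Gp_{t+1}=y_t^\top GUy_t+\beta_1^2p_t^\top Gp_t,\tag{8}$$

$$y_{t+1}^\top Gp_{t+1}-\beta_1y_t^\top Gp_t=2\bar p^\top G\bar p-2\bar y^\top GU\bar y.\tag{9}$$

If $u_t\ge a$, then $U_{t+1}\succeq(1-Ca^{3/2})U_t$. In that case (8) with $G=U^{-1}$ gives

$$\Lambda_{t+1}\le\Lambda_t-a|p_t|^2/C,\qquad \Lambda_t:=|y_t|^2+p_t^\top U_t^{-1}p_t.\tag{10}$$

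**An energy for each scale.** For $2A\le\lambda\le1$, define

$$R_t=(U_t+\lambda I)^{-1},\qquad J_t=y_t^\top U_tR_ty_t+p_t^\top R_tp_t,\qquad \phi_t(\lambda)=\lambda|R_ty_t|^2.$$

Suppose $t$ and $t+1$ are admissible and $|y_t|^2\le A^{5/4}$. Then $\|R_t\|\le2/\lambda$ and $\|\Gamma_t\|\|R_t\|\le1$. With $\widetilde R=(U_t+\Gamma_t+\lambda I)^{-1}$,

$$\tfrac12R_t\Gamma_tR_t\preceq R_t-\widetilde R\preceq R_t\Gamma_tR_t,\qquad 0\preceq R_{t+1}-\widetilde R\preceq(Cb/\lambda)R_t.\tag{11}$$

Apply (8) with $G=R_{t+1}$, and use $UR=I-\lambda R$. This yields

$$J_{t+1}-J_t\le\lambda|R_ty_t|_{\Gamma_t}^2-\tfrac12|R_tp_t|_{\Gamma_t}^2+(Cb/\lambda)|p_t|_{R_t}^2.\tag{12}$$

By (6) and (11), $\lambda\operatorname{tr}(R_t-R_{t+1})\ge\phi_t(\lambda)/C-Cb/\lambda$. Also $0<\lambda\operatorname{tr}R_t\le2d$. Over at most $2n$ consecutive such steps, we therefore have

$$\sum\phi_t(\lambda)\le C.\tag{13}$$

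At the smallest scale $\lambda=2A$, write $\phi_t=\phi_t(2A)$ and

$$\Psi_t=|y_t|^2+|p_t|_{R_t}^2=J_t+\lambda y_t^\top R_ty_t.$$

Then $|z_t|^2/C\le\Psi_t\le|z_t|^2/A$, and

$$\Psi_t\le2J_t+2A\phi_t,\qquad \Psi_{t+1}\le(1+C\sqrt A)\Psi_t.\tag{14}$$

The first inequality is Young's inequality. For the second, changing $R_t$ to $R_{t+1}$ costs a factor at most $1+Cb/A\le1+C\sqrt A$. Damping decreases the form. The midpoint step then changes it by $4\lambda\bar y^\top R_{t+1}\bar p$, which is at most $C\sqrt A(\Psi_t+\Psi_{t+1})$.

## C Proofs for the subcritical results

Call a time *calm* if $|z_t|^2\le a^{7/4}$. At an admissible calm time, $\Psi_t\le a^{1/12}M$. Time $0$ is calm because $|z_0|^2\le Cb$.

### C.1 Amplitude and averaging

**Lemma C.1.** *Suppose all times in $[t_0,t_1]$ are admissible, $t_0$ is calm, and $t_1-t_0\le2n$. Then $\theta:=\sum_{t_0\le t<t_1}\phi_t\le C$, and on this interval*

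$$\Psi_t\le C(a^{1/12}+\theta)M.$$

*Proof.* Induct on $t_1$. The bound at earlier times gives $|y_t|^2\le CM\le A^{5/4}$, so (12)–(14) apply and $\theta\le C$.

Let $k=\lceil A^{-1/2}\rceil$. If $t<t_0+k$, then $\Psi_t\le C\Psi_{t_0}$ by (14). Otherwise some $s\in[t-k,t)$ has $\phi_s\le\theta/k$, and

$$\Psi_t\le C\Psi_s\le C(2J_s+2\theta M).$$

Bounding $J_s$ by (12) and (6), we obtain in both cases

$$\Psi_t\le C(\Psi_{t_0}+\theta M)+C\sum_{t_0\le r<t}(\phi_r+b/A)\Psi_r.$$

The coefficients have bounded sum, so Gronwall's inequality finishes the proof. ∎

Put $\lambda_0=a^{1/100}$ and $\ell=\lceil\lambda_0^{-2}\rceil$. For a set of times, define

$$\mathcal E=\sum|y_t|^4,\qquad \mathsf G(\lambda)=\sum\lambda|R_ty_t|_{\Gamma_t}^2,\qquad \mathsf L(\lambda)=\sum|R_tp_t|_{\Gamma_t}^2.$$

The last two quantities are the gain and the loss in (12). The next lemma relates them across scales.

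**Lemma C.2.** *Consider $\ell$ consecutive admissible times with $|z_t|^2\le CM$. There are a smooth function $F$ and nonnegative functions $\widehat{\mathsf G},\widehat{\mathsf L}$ such that, uniformly for $\lambda\in[\lambda_0,1]$,*

$$F=\widehat{\mathsf G}+\widehat{\mathsf L}+O(\mathcal E),\qquad \lambda F'=-\widehat{\mathsf G}+O(\mathcal E),\tag{15}$$

$$\mathsf G\le C(\widehat{\mathsf G}+\mathcal E),\qquad \widehat{\mathsf L}\le C(\mathsf L+\mathcal E),\qquad \widehat{\mathsf G}\le CM\sum\phi_t(\lambda)+C\mathcal E.\tag{16}$$

*Proof.* Number the times $0,\dots,\ell-1$.

*Freezing.* Let $\widehat U=U_0+2AI\succ0$, with eigenvalues $\nu_j$. Set $\Omega_j=2\arctan\sqrt{\nu_j}$ and $\alpha_j=\Omega_j/\sqrt{\nu_j}$. In an eigenbasis, solve

$$\dot{\hat y}_j=\alpha_j\hat p_j,\qquad \dot{\hat p}_j=-\alpha_j\nu_j\hat y_j,\qquad \hat z(0)=z_0.$$

The time-one map $B$ of this flow is the first two lines of (4) with $\beta_1=1$ and $U=\widehat U$. Its time-$s$ map has norm at most $C(1+s)$.

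Let $Z=\sup_{[0,\ell]}|\hat z|$. Since $\|U_t-\widehat U\|\le C(A+\ell M)\le Ca^{1/2}$, variation of constants gives

$$|z_t-\hat z(t)|\le C\ell^2a^{1/2}Z.\tag{17}$$

With $\widehat R=(\widehat U+\lambda I)^{-1}$, we also have $\|R_t-\widehat R\|\le Ca^{1/2}\lambda^{-2}$. As $\lambda_0^{-3}\ell^2a^{1/2}\to0$, replacing $(z_t,R_t)$ by $(\hat z(t),\widehat R)$ in the quartic sums below costs $O(\ell Z^4)$.

*Sampling.* The Turán–Nazarov inequality [Nazarov, 1994] states the following. If $q(s)=\sum_{k=1}^Nc_ke^{i\xi_ks}$ with real $\xi_k$, and $E$ is a subset of positive measure of an interval $I$, then

$$\sup_I|q|\le(C_0|I|/|E|)^{N-1}\sup_E|q|,$$

where $C_0$ is absolute. Thus any linear functional $q(s)$ of $\hat z(s)$ satisfies $|q|\ge\|q\|_\infty/C$ on $[0,\ell]$, outside a set of measure at most $\ell/4$.

The eigenvalues $e^{\pm i\Omega_j}$ of $B$ lie on a fixed closed arc that avoids $-1$. For $0\le s\le1$, interpolate the principal power $\zeta^s$ at these eigenvalues. Cauchy's formula bounds the divided differences, so $B^s=\sum_{j<2d}c_j(s)B^j$ with bounded coefficients. Hence

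$$|q(t+s)|\le C\max_{0\le j<2d}|q(t+j)|.$$

Let $q,r$ be two such functionals. Integrating over $[0,\ell-2d]$ and combining these facts gives

$$\ell\|q\|_\infty^2\le C\min\Big\{\int_0^\ell q^2,\ \sum_tq(t)^2\Big\},\tag{18}$$

$$\ell\|q\|_\infty^2\|r\|_\infty^2\le C\sum_tq(t)^2\big(r(t)^2+\|r'\|_\infty^2\big).\tag{19}$$

The frozen version of (7) gives $Z\le C\sup|\hat y|$. By (17) and (18), $\ell Z^2\le C\sum|y_t|^2$. Therefore $Z^2\le CM$ and $\ell Z^4\le C\mathcal E$.

*Averaging.* Define

$$\Sigma=\int_0^\ell\hat y\hat y^\top,\qquad \Pi=\int_0^\ell\hat p\hat p^\top,\qquad W=\sum_i\|\langle e_i^*,\hat y\rangle\|_\infty^2\,e_ie_i^\top,$$

$$F=\operatorname{tr}(W\widehat R\Sigma),\qquad \widehat{\mathsf G}=\lambda\operatorname{tr}(W\widehat R\Sigma\widehat R),\qquad \widehat{\mathsf L}=\operatorname{tr}(W\widehat R\Pi\widehat R).$$

Integrating the derivative of $\hat y_j\hat p_k$ gives

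$$\alpha_j\Pi_{jk}=\alpha_k\nu_k\Sigma_{jk}+O(Z^2).$$

Exchange $j$ and $k$ and eliminate $\Pi_{jk}$ to get $(\Omega_j^2-\Omega_k^2)\Sigma_{jk}=O(Z^2)$. On bounded sets of $\nu>0$, the function $\Omega^2$ is bi-Lipschitz, while $\alpha$ is Lipschitz and bounded below. Consequently,

$$[\widehat U,\Sigma]=O(Z^2),\qquad \Pi=\Sigma\widehat U+O(Z^2).$$

Now use $\|W\|\le CZ^2$ and $[\Sigma,\widehat R]=\widehat R[\widehat U,\Sigma]\widehat R$. Both identities in (15) follow with error $O(\lambda^{-2}Z^4)$, which is $O(\mathcal E)$ by the choice of $\ell$.

For the first and third bounds in (16), apply (18) to $\langle e_i,\widehat R\hat y\rangle$, using (5) and $\|W\|\le CM$. For the second, apply (19) to $q=\langle e_i^*,\hat y\rangle$ and $r=\langle e_i,\widehat R\hat p\rangle$. Here $\|r'\|_\infty\le CZ$ uniformly in $\lambda$, because $\|\widehat R\widehat U\|\le1$. ∎

### C.2 Proof of Proposition 3.3

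Take an interval $[t_0,t_1]$ as in Lemma C.1, so that $|z_t|^2\le CM$ on it. Sums run over $t_0\le t<t_1$. Put

$$S=\sum|y_t|^2,\qquad \mathcal E_1=\mathcal E+a^{7/5}.$$

Assume for now that $S\le S_0$, where $S_0\le1$ is a constant chosen below. Then $\mathcal E_1\le CM$.

By (8) with $G=I$, the energy $y_t^\top U_ty_t+|p_t|^2$ increases by at most $C|y_t|^4-a|p_t|^2$ per step. It starts below $Ca^{7/4}$. Since $U_t+AI\succeq0$ and $AM\le a^{3/2}$, we get

$$\max_{t_0\le t\le t_1}\big(|p_t|^2+|U_ty_t|^2\big)+a\sum|p_t|^2\le C\mathcal E_1.\tag{20}$$

*Decay across scales.* First suppose that $\ell$ divides $t_1-t_0$. Sum Lemma C.2 over the blocks, keeping the same notation.

For $\lambda\in[\lambda_0,1]$, we have $J_{t_0}\le Ca^{7/4}/\lambda$ and $J_{t_1}\ge-CAM/\lambda$. The last terms in (12) sum to at most $Cb\lambda^{-2}K$. Thus summing (12) gives

$$\mathsf L\le2\mathsf G+Ca^{7/5}.$$

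By (16), $\widehat{\mathsf L}\le C(\widehat{\mathsf G}+\mathcal E_1)$. By (15), there is then a constant $C_1\ge1$ with

$$F\le C_1\widehat{\mathsf G}+C\mathcal E_1,\qquad F+C_1\lambda F'\le C\mathcal E_1.$$

Define $\gamma=1/C_1$. The first inequality, together with (13) and (16), gives $F(\lambda_0)\le CM$. Multiply the second by $\gamma\lambda^{\gamma-1}$ and integrate from $\lambda_0$ to obtain

$$F(\lambda)\le CM(\lambda_0/\lambda)^\gamma+C\mathcal E_1.$$

Since $\widehat{\mathsf L}\ge0$, (15) and (16) give the same bound for $\mathsf G(\lambda)$.

*Absorption.* By (6) and the identity $y=\lambda Ry+RUy$,

$$|y_t|^4\le C|y_t|_{\Gamma_t}^2\le C\lambda^2|R_ty_t|_{\Gamma_t}^2+C\lambda^{-2}|y_t|^2|U_ty_t|^2.$$

Sum this and use (20):

$$\mathcal E\le C\lambda M(\lambda_0/\lambda)^\gamma+C(\lambda+\lambda^{-2}S_0)\mathcal E_1.$$

Choose the constant $\lambda$, and then $S_0$, so that the last coefficient is at most $1/2$. Since $\lambda_0^\gamma=\delta^{10}$ and $M\le a/\delta$, we conclude that

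$$\mathcal E_1\le Ca\delta^9.\tag{21}$$

An incomplete final block adds only $C\ell M^2\le a^{7/5}$ to $\mathcal E$. Hence (21) holds without the divisibility assumption.

*Removing the assumption on $S$.* By (20), (21) and (7),

$$\sum\big(|p_t|^2+|U_ty_t|^2\big)\le C\delta^9.$$

Use $y=\lambda Ry+RUy$ again, now with $\lambda=\delta^3$. By (13),

$$S\le C\lambda+C\lambda^{-2}\delta^9\le C\delta^3.$$

One further step adds at most $CM$ to $S$. Induction on $t_1$ therefore shows that $S\le S_0$ always holds.

We have proved the required bounds for up to $2n$ admissible steps after any calm time. If all these steps precede $\tau$, their second half contains a calm time, since $\sum|z_t|^2\le1$ and $n>a^{-7/4}$. Start at time $0$ and repeat. ∎

### C.3 Proof of Corollary 3.4

Consider an interval before $\tau$ on which $u_t\ge\delta$. Its first $n$ times contribute at most $C\delta^3$ to $\sum|y_t|^2$.

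If the interval is longer, these times include a calm one, at which $\Lambda_t\le a^{7/4}/\delta$. From there, (10) gives $\sum|p_t|^2\le Ca^{3/4}/\delta$. By (7), the remaining sum of $|y_t|^2$ is at most $Ca^{3/4}\delta^{-3}\le\delta^3$. Thus $\sum|y_t|^2\le C\delta^3$ on the whole interval.

In particular, $v_{t,i}\le\rho\beta_2^t+C\delta^3$ until $u_t$ first falls below $\delta$. Since $v_{t,i}\ge H_{ii}^2/64$ before $\tau$, this initial stage lasts at most $C/b$ steps.

Each later excursion starts with $u_t\le\delta+CM$. By (5), it rises by at most $C\delta^3$. Hence $u_t\le2\delta$, and $w_t\ge2-4\delta$. ∎

### C.4 Proof of Proposition 3.5

*Concentration at the edge.* Work on at most $2/b$ consecutive times before $\tau$. Summing the recursion for $v_t$ gives $\sum|y_t|^2\le C$. By (7), $\sum|z_t|^2\le C$.

Let $E_t=|U_ty_t|^2+p_t^\top U_tp_t$. Proposition 3.3 gives $|E_t|\le Ca\delta^9$ and $|y_t||U_ty_t|\le Ca\delta^4$. By (5), and (8) with $G=U$,

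$$E_{t+1}-E_t\le-(1-\beta_1^2)p_t^\top U_tp_t+Ca\delta^4(|y_t|^2+b).$$

Therefore $\sum p_t^\top(U_t+AI)p_t\le C\delta^4$. These forms are nonnegative and change by $O(M)$ per step, so $\sum\bar p^\top U\bar p\le C\delta^4$.

Now sum (9), first with $G=U$ and then with $G=I$. In both cases the left side telescopes to $O(M)$. We obtain successively

$$\sum|U\bar y|^2\le C\delta^4,\qquad \sum|\bar p|^2\le CM+\sum|\bar y||U\bar y|\le C\delta^2.$$

The identity $p_{t+1}=\bar p-U\bar y$ and (7) prove the first assertion.

*The convex program.* Write $P_i=P_{ii}$ and $Q=2P-H$. The derivative $\psi'(r)=(1-\varepsilon/r)^2$ is nondecreasing for $r\ge\varepsilon$. It is at least $1/4$ at every feasible $P_i$.

Thus (3) has a minimizer, bounded uniformly in $\varepsilon$. By Slater's condition, there is a multiplier $X\succeq0$ with $X_{ii}=\psi'(P_{\star,i})$ and $Q_\star X=0$. For admissible $P$,

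$$\sum_i\psi'(P_i)(P_i-P_{\star,i})\ge\tfrac12\operatorname{tr}(XQ)\ge C^{-1}\|P-P_\star\|^2-CA.\tag{22}$$

For the second inequality, use $(Q+AH)^2\preceq C(Q+AH)$ and

$$\operatorname{tr}(QXQ)=4\sum_iX_{ii}(P_i-P_{\star,i})^2.$$

Any other minimizer has $\operatorname{tr}(XQ)=0$ and hence $QX=0$. The last identity therefore also proves uniqueness.

*A Lyapunov function for $v$.* Let $v_{\star,i}=(P_{\star,i}-\varepsilon)^2$ and

$$V(v)=\sum_i\int_{v_{\star,i}}^{v_i}\frac{\sqrt r+\varepsilon-P_{\star,i}}{(\sqrt r+\varepsilon)^2}\,dr.$$

Uniformly in $\varepsilon$, this function tends to infinity with $|v|$. On compact subsets of $(0,\infty)^d$ it is comparable to $\|P-P_\star\|^2$. Define $\rho'$ so that

$$\Big\{V\le1+\sup_{\mathcal B_\rho}V\Big\}\subset[0,\rho']^d.$$

This choice depends only on $H$ and $\rho$.

For $t<\tau$, Taylor's formula gives

$$V(v_{t+1})-V(v_t)\le b\sum_i(g_{t,i}^2-v_{t,i})\frac{P_{t,i}-P_{\star,i}}{P_{t,i}^2}+CM(|y_t|^2+b).$$

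Put $\xi=P_t^{-1}g_t=2x_t-P_t^{-1}Q_tx_t$. Since $2P_\star\succeq H$, the terms containing $g_t$ sum to

$$b\,\xi^\top(P_t-P_\star)\xi\le\tfrac b2\xi^\top Q_t\xi\le C|y_t||U_ty_t|.$$

For the other terms, use $v_{t,i}/P_{t,i}^2=\psi'(P_{t,i})$ and (22). Thus

$$V(v_{t+1})\le(1-b/C)V(v_t)+C|y_t||U_ty_t|+CA(|y_t|^2+b).$$

By the first assertion, the error terms sum to at most $C\delta$ over any $\lceil1/b\rceil$ steps. Hence

$$V(v_t)\le e^{-bt/C}V(v_0)+C\delta\qquad(t\le\tau).$$

This proves the bound on $P_t$. If $\tau$ is finite, it also gives $v_\tau\in[0,\rho']^d$, so $u_\tau<-A$. ∎

## D Proofs for the supercritical results

### D.1 Proof of Lemma 3.6

The moment update fixes $x$. On each fiber it is an invertible affine map of $(m,v)$, with determinant $(\beta_1\beta_2)^d$. The position update fixes $(m,v)$ and translates $x$. Apply Fubini's theorem to each map. ∎

### D.2 A thin set of states

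Fix $\sigma>0$ with $\sigma^2\in[A/8,A/4]$. A *quiet run* of length $N$ consists of $N+1$ consecutive admissible times at which

$$|z_t|^2\le\theta_0M,\qquad u_t\le-A/2,\qquad \operatorname{dist}(-\sigma^2,\operatorname{spec}U_t)\ge\frac{A}{32d}.\tag{23}$$

**Lemma D.1.** *For a sufficiently small constant $\theta_0>0$, the states $(y,p,v)$ that begin a quiet run of length $N$ have Lebesgue measure at most $Ce^{-N\sqrt A/C}$.*

*Proof.* We construct a quadratic form that grows along the difference of two quiet runs.

*The frozen form.* Let $\lambda=2A$. For $U$ as in (23), put

$$R=(U+\lambda I)^{-1},\qquad R^\sigma=(U+\sigma^2I)^{-1},\qquad D=-\tfrac\lambda2RR^\sigma.$$

Define

$$\Psi=|y|^2+|p|_R^2,\qquad \mathcal S=p^\top Dp+2\sigma y^\top Dp-y^\top UDy,\qquad \mathcal C=\mathcal S-\Psi.$$

Along $\dot y=2p$, $\dot p=-2Uy$, direct differentiation gives

$$\dot\Psi=4\lambda y^\top Rp,\qquad \dot{\mathcal S}=4\sigma\mathcal S+4\lambda y^\top Rp.$$

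Thus $\dot{\mathcal C}=4\sigma\mathcal S$. An undamped midpoint step $z\mapsto z'$ changes $\mathcal C$ by exactly $4\sigma\mathcal S(\bar z)$.

Consider an eigenspace of $U$ with eigenvalue $\nu$, and use the norm $\Psi^{1/2}$. The gap in (23) shows that the bilinear form of $\mathcal S$ has norm at most $CA/(\nu+\lambda)$. Also, $z-\bar z=(-\bar p,\nu\bar y)$ has norm at most $C\sqrt{\nu+\lambda}$ times that of $z$. Therefore $|\mathcal C|\le C\Psi$ and $|\mathcal S(\bar z)-\mathcal S(z)|\le C\sqrt A\,\Psi(z)$. It follows that

$$\mathcal C(z')-\mathcal C(z)\ge4\sigma\big(\mathcal C(z)+\Psi(z)\big)-CA\Psi(z).\tag{24}$$

*Two trajectories.* Let $(z_t^\circ,v_t^\circ)$ be the difference of two quiet runs. Evaluate the forms using $U_t$ from the first run, and set

$$\mathcal K_t=\mathcal C(z_t^\circ)-A^{-1/2}|v_t^\circ|^2,\qquad \mathcal N_t=\Psi(z_t^\circ)+A^{-1/2}|v_t^\circ|^2.$$

There are four corrections to (24).

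1. Damping changes the form by $O(a\mathcal N_t)$.

2. The matrix changes by $\|U_{t+1}-U_t\|\le C\theta_0M$. With $k=\lambda/(2\lambda-2\sigma^2)$, we have $D=k(R-R^\sigma)$ and $UD=k(\sigma^2R^\sigma-\lambda R)$. Use the resolvent identity, $|R^\sigma q|\le C|Rq|$, and $|Rp|^2\le\Psi/A$. The form changes by $O(\theta_0\sqrt A\,\mathcal N_t)$.

3. The last line of (4) gives $|v_{t+1}^\circ|\le|v_t^\circ|+C\sqrt{\theta_0M}\,|y_t^\circ|$. Since $M=A^{3/2}$, the term $A^{-1/2}|v^\circ|^2$ increases by at most $C\sqrt{\theta_0A}\,\mathcal N_t$.

4. The difference between the two matrices $U_{t+1}$ adds a force of size at most $C\sqrt{\theta_0M}\,|v_{t+1}^\circ|$ to the second line of (4). Its effect on $z_{t+1}^\circ$ has $\Psi$-norm at most $C\sqrt{\theta_0A\mathcal N_t}$.

Because $\mathcal C+\Psi=\mathcal K+\mathcal N$, these estimates give

$$\mathcal K_{t+1}\ge(1+4\sigma)\mathcal K_t+\big(4\sigma-C\sqrt{\theta_0A}-CA-Ca\big)\mathcal N_t.$$

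Choose $\theta_0$ small, and then $a$ small. The last coefficient is nonnegative, so $\mathcal K_N\ge(1+4\sigma)^N\mathcal K_0$.

*Measure.* Fix the initial $v$. Choose a unit vector $e$ with $Ue=-s^2e$, where $s>0$ and $s^2\in[A/2,A]$. Suppose two quiet runs start with this $v$ and differ by $z_0^\circ=r(e,se)$.

This is an eigenvector of the continuous system with eigenvalue $2s$. Hence $4s\mathcal C=4\sigma(\mathcal C+\Psi)$ on it, and

$$\mathcal K_0=\frac{\sigma}{s-\sigma}\Psi(z_0^\circ)\ge r^2/2.$$

On the other hand, $\mathcal K_N\le CM/A\le C$. Thus $|r|\le C(1+4\sigma)^{-N/2}$.

For each $v$, the set in question lies in the unit ball of $(y,p)$ and has exponentially short sections parallel to $(e,se)$. Integrate these sections, and then integrate over $v\in[0,\rho']^d$. ∎

### D.3 Proof of Proposition 3.7

Suppose $\tau\le T/b$. By Proposition 3.5, $u_\tau<-A$. By (5), every ordered eigenvalue of $U_t$ falls by at most $Cb$ per step. Since $u_0\ge0$, there is an interval of between $n/C$ and $n$ times, just before $\tau$, on which $u_t\le-A/2$.

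On this interval, $\sum\phi_t\le C$. The truncated eigenvalues $\min\{\lambda_j(U_t),0\}$ stay in $[-A,0]$ and have total decrease at most $CA$. Their total variation is therefore at most $CA$.

Let $\theta>0$ be a small constant. Split the interval into a sufficiently large constant number of nearly equal pieces. On one piece, $\sum\phi_t\le\theta$ and each truncated eigenvalue varies by at most $\theta A$.

The first half of that piece has more than $a^{-7/4}$ times. By Proposition 3.3 it contains a calm time. For small $\theta$, Lemma C.1 then gives $|z_t|^2\le\theta_0M$ throughout the second half.

Consider $d+1$ equally spaced values of $\sigma^2$ in $[A/8,A/4]$. For one of them, $-\sigma^2$ starts at distance at least $A/(16d)$ from all truncated eigenvalues. If $\theta\le1/(32d)$, the gap in (23) persists throughout the piece.

The trajectory therefore contains a quiet run of length $\lfloor n/C\rfloor$, for one of these $d+1$ values of $\sigma$. By Lemma D.1, it visits a fixed set of measure at most

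$$C\exp\big(-A^{3/2}/(Cb)\big)=C\exp\big(-Ka/(Cb)\big).$$

In the coordinates $(y,p,v)$, Lemma 3.6 shows that pulling this set back by $t$ steps multiplies its measure by at most $(\beta_1\beta_2)^{-dt}\le e^{3dat}$. In the same coordinates, $\mathcal B_\rho$ has measure at least $b^d/C$. Summing over $t\le T/b$ proves the proposition. ∎

### D.4 Proof of Proposition 3.8

Let $A'=c_0a^{2/3}$, with $c_0\le1$ chosen below, and stop when $u_t<-A'$. Initially $u_0\ge1/(2\rho)$, so $\Lambda_0\le C_2b$ for a constant $C_2$. As long as $|y_t|^2\le C_2b$, (4) bounds $v_t$ by a constant. We use Appendix B with this bound in place of $\rho'$ and with $A'$ in place of $A$.

While $u_t\ge A'$, (10) makes $\Lambda_t$ nonincreasing, so the bound on $y_t$ persists. By (5), $u_t\ge1/(4\rho)$ for the first $1/(Cb)$ steps. During these steps, (7) gives $\Lambda_t\le C(|p_t|^2+|p_{t+1}|^2)$. Hence

$$\Lambda_{t+2}\le(1-a/C)\Lambda_t.$$

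At the end of this stage, $\Lambda_t\le e^{-c_1a/b}$ for some $c_1>0$ independent of $c_0$.

Whenever $|y_t|^2\le b^2$, (5) shows that $u_t$ falls by at least $b/C$. It therefore passes $A'$ within $C/b$ steps. At that time $u_t>0$ and $\Psi_t\le\Lambda_t\le e^{-c_1a/b}$.

For the next $CA'/b$ steps, up to the stopping time, (14) gives

$$\Psi_t\le\exp\big((Cc_0^{3/2}-c_1)a/b\big)\le b^2,$$

provided $c_0$ is small. Thus $u_t$ keeps falling and passes $-A'$ during these steps. At that time $w_t>2+2A'$. ∎

## E Proofs of Theorem 3.1 and Corollary 3.2

Take $\kappa=\gamma/3000$ and $K=C_3T$, with $C_3$ sufficiently large. For small $a$, we have $K\le1/\delta$. By (2), $a/b\ge b^{-3/5}$, so the exponential in Proposition 3.7 absorbs its prefactor. Thus $\tau>T/b$ outside a fraction $e^{-Ta/b}$ of $\mathcal B_\rho$.

For the remaining trajectories,

$$w_t\le\frac{2}{1-A}\le2+C(Ta)^{2/3}\qquad(t\le T/b).$$

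Corollary 3.4 and Proposition 3.5 give the other two assertions of the theorem, since $C\sqrt\delta\le a^\kappa$.

On an interval $I$ as in Corollary 3.2, Proposition 3.5 gives $v_t=v_\star+O(\sqrt\delta)$. Summing the second-moment recursion yields

$$b\sum_{t\in I}g_{t,i}^2=v_{\star,i}+O(\sqrt\delta),\tag{25}$$

which is bounded below by a positive constant. We also have

$$g_t+g_{t+1}=h_{t+1}-\beta_1h_t,\qquad HP_t^{-1}g_t-2g_t=-HP_t^{-1}Q_tx_t.$$

By Proposition 3.5, the squared norms of these two vectors sum over $I$ to at most $C\delta^2/b$. Together with (25), this proves the first claim of the corollary.

Finally,

$$4f(x_t)=g_t^\top P_t^{-1}g_t+g_t^\top P_t^{-1}Q_tx_t.$$

The second term has mean $O(\delta)$ over $I$, by Proposition 3.5 and Cauchy–Schwarz. By (25), the first has mean $\sum_iv_{\star,i}/P_{\star,i}+O(\sqrt\delta)$. For $\varepsilon=0$, this sum equals $\operatorname{tr}P_\star=\mathrm{SDP}(H)/2$. ∎
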